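# A Rescaled Splitting Method with an $\mathcal O(1/T^2)$ Rate for Sparse Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chordal decomposition turns a sparse semidefinite program (SDP) into a problem with many small, coupled positive semidefinite (PSD) constraints. Without regularity assumptions, the best known error bound for bundle and splitting methods on such problems is $\mathcal O(1/T)$ after $T$ iterations. We show that $\mathcal O(1/T^2)$ is attainable. Our method is a restarted Peaceman–Rachford iteration in which every clique is rescaled by the square root of an interior-point scaling. An iteration costs one linear solve and one eigenvalue decomposition per clique, and the whole run needs only $\log_2(T+1)$ factorizations. The rate holds for the objective value, both infeasibilities, and the duality gap. It requires neither Slater's condition nor strict complementarity, and the normalized error is at most $7/T^2$ for any number and size of cliques. We also prove two lower bounds. Deterministic projection methods with a scalar metric cannot beat $1/T$, even on linear programs. For general convex coupling constraints, which our analysis also covers, no choice of clique metrics can beat $1/(T\log T)^2$.**

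## I. Introduction

We consider the primal and dual semidefinite programs

$$\min_X\ \langle C,X\rangle\quad\text{subject to}\quad \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\quad X\in\mathbb S^n_+, \tag{1}$$

$$\max_{y}\ b^{\mathsf T}y\quad\text{subject to}\quad C-\sum_{i=1}^m y_iA_i\in\mathbb S^n_+ . \tag{2}$$

When the data are sparse, the large PSD constraint can be replaced by one small constraint for each maximal clique of a chordal graph [2]. The cliques are numerous and they overlap, so the main difficulty is to coordinate them.

Mojtahedi, Liao and Zheng [1] penalize the clique constraints and apply a spectral bundle method, with no consensus variables. They reach accuracy $\epsilon$ in $\mathcal O(1/\epsilon^3)$ iterations, or in $\mathcal O(1/\epsilon)$ iterations under strict complementarity. Each iteration solves a quadratic SDP that couples all cliques. Splitting methods such as the alternating direction method of multipliers (ADMM) need only a linear solve and clique-wise projections [3]. Their general guarantee is $\mathcal O(1/\epsilon)$ iterations [4], also with Halpern acceleration [5]. Linear rates for SDPs are known locally, under strict complementarity and with instance-dependent constants [6], [7].

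Interior-point methods depend on $\epsilon$ only logarithmically. However, their iteration bound grows like the square root of the total clique size, and a standard implementation refactors a matrix at every step [8], [9]. This leaves a basic question. *At a fixed accuracy per clique, can the iteration count be independent of the number of cliques and still be better than $\mathcal O(1/\epsilon)$?*

We answer this question and determine the best exponent.

1. A rescaled splitting method needs $\mathcal O(1/\sqrt\epsilon)$ iterations and $\mathcal O(\log(1/\epsilon))$ factorizations (Theorem 2). Beyond independent constraints and strong duality, it needs only bounds on the clique blocks of one optimal pair.
2. Rescaling is necessary. With scalar metrics, deterministic methods need $\Omega(1/\epsilon)$ projections (Theorem 3a).
3. For convex coupling constraints, the exponent $1/2$ is optimal among all methods based on weighted projections, including randomized ones (Theorem 3b).

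Several ingredients have precedents. Lin, Ma, Ye and Zhang [10] apply ADMM to logarithmic barrier problems. Xiong and Freund [11] precondition a first-order method by the barrier Hessian, and per-constraint ADMM penalties are studied for quadratic programs in [12]. For scalar blocks, our metric has the form used in iteratively reweighted least squares [13]. Square-root iteration counts of a related kind are known for maximum flow, in undirected graphs [14] or with nonlinear subproblems [15]. The new step is Lemma 2: under the square-root scaling, a term that the usual analysis discards pays for the next restart. To our knowledge, no dimension-free $\mathcal O(1/T^2)$ rate with one linear solve per iteration was known, even for linear programs.

Section II recalls chordal decomposition and a splitting identity. Section III introduces the penalized duality gap. The method and its guarantees are in Section IV, and the lower bounds are in Section V. Section VI concludes. The longer proofs are in the Appendix.

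## II. Preliminaries

### A. Chordal graphs and matrix decomposition

Let $\mathcal G(\mathcal V,\mathcal E)$ be a chordal graph containing the aggregate sparsity pattern of $C,A_1,\dots,A_m$, and let $\mathcal C_1,\dots,\mathcal C_p$ be its maximal cliques. We write $\mathbb S^n(\mathcal E,0)$ for the symmetric matrices whose off-diagonal entries vanish outside $\mathcal E$. The map $\mathcal E_k$ extracts the principal submatrix indexed by $\mathcal C_k$, and $\mathcal E_k^*$ is its adjoint. We put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$.

**Theorem 1** ([16]): A matrix $X\in\mathbb S^n(\mathcal E,0)$ can be made PSD by changing only off-diagonal entries outside $\mathcal E$ if and only if $\mathcal E_k(X)\succeq0$ for all $k$.

Hence (1) is equivalent to

$$\min_{X\in\mathbb S^n(\mathcal E,0)}\ \langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b,\quad \mathcal E_k(X)\succeq0,\ k=1,\dots,p. \tag{3}$$

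The dual of (3) is

$$\max_{y,Y_k}\ b^{\mathsf T}y\quad\text{subject to}\quad C-\mathcal A^*(y)=\sum_{k=1}^p\mathcal E_k^*(Y_k),\quad Y_k\succeq0,\ k=1,\dots,p. \tag{4}$$

A dense SDP is the case $p=1$. A linear program is the case in which all cliques have size one.

### B. Peaceman–Rachford splitting

The Peaceman–Rachford method [17] writes its state as $z=\hat x-\hat s$, where $(\hat x,\hat s)$ is a primal-dual pair for the cone. It then finds a pair $(x,s)$ for the affine constraints with the same sum, and moves to $z^+=x-s$. We use the following standard identity.

**Lemma 1:** Let $\hat x+\hat s=x+s$, $z=\hat x-\hat s$ and $z^+=x-s$ in a Euclidean space. For all $u,v$,

$$\begin{aligned}\langle x,s\rangle-\langle s,u\rangle-\langle x,v\rangle={}&\langle\hat x,\hat s\rangle-\langle\hat s,u\rangle-\langle\hat x,v\rangle\\&+\tfrac14\|z-(u-v)\|^2-\tfrac14\|z^+-(u-v)\|^2 .\end{aligned}$$

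*Proof:* Apply $4\langle a,a'\rangle=\|a+a'\|^2-\|a-a'\|^2$ to the pairs $(x-u,s-v)$ and $(\hat x-u,\hat s-v)$, and subtract. ∎

## III. Exact Penalization for Sparse SDPs

### A. A penalized duality gap

Fix parameters $R_k,\rho_k>0$ for each clique. We call $(X,y,\{Y_k\})$ *affinely feasible* if it satisfies the equality constraints of (3) and (4). Such a triple obeys

$$\langle C,X\rangle-b^{\mathsf T}y=\sum_{k}\langle\mathcal E_k(X),Y_k\rangle. \tag{5}$$

Let $S_-\succeq0$ denote the negative part of a symmetric matrix $S$. We measure the conic violations by

$$\nu_{\rm P}=\sum_k\rho_k\operatorname{tr}\big(\mathcal E_k(X)_-\big),\qquad \nu_{\rm D}=\sum_kR_k\operatorname{tr}\big((Y_k)_-\big),$$

and define the *penalized gap*

$$\Delta(X,y,\{Y_k\})=\langle C,X\rangle-b^{\mathsf T}y+\nu_{\rm P}+\nu_{\rm D}. \tag{6}$$

Its natural scale is

$$M=\sum_{k=1}^p|\mathcal C_k|\,R_k\,\rho_k .$$

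When all $\rho_k=\rho$, the quantity $\langle C,X\rangle+\nu_{\rm P}$ is an upper bound on the objective used in [1],

$$G(X)=\langle C,X\rangle+\rho\sum_k\max\{0,\lambda_{\max}(-\mathcal E_k(X))\}.$$

### B. Properties and assumptions

**Assumption 1:** The map $\mathcal A$ is surjective.

**Assumption 2:** Problems (3) and (4) have a common optimal value $p^\star$, attained at a pair with $\mathcal E_k(X^\star)\preceq\frac12R_kI$ and $Y_k^\star\preceq\frac12\rho_kI$ for all $k$.

Assumption 2 allows degenerate problems and unbounded solution sets. It follows from the standing assumptions and the choice of $\rho$ in [1, Theorem 2], once the $R_k$ are large enough.

**Proposition 1:** Under Assumption 2, every affinely feasible triple satisfies

$$|\langle C,X\rangle-p^\star|+|b^{\mathsf T}y-p^\star|\le\Delta,\qquad\nu_{\rm P}+\nu_{\rm D}\le2\Delta .$$

If all $\rho_k=\rho$, then also $G(X)-p^\star\le\Delta$.

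## IV. A Rescaled Splitting Method

### A. Construction of the metric

Each clique has a scaling matrix $P_k\succ0$. Its primal and dual blocks are represented by $P_k^{-1/2}X_kP_k^{-1/2}$ and $P_k^{1/2}Y_kP_k^{1/2}$. This change of variables preserves the PSD cone and all primal-dual inner products.

The following calculation motivates our choice of $P_k$. The proofs do not rely on it. Take a linear program in $n$ variables whose optimal primal and dual slack vectors satisfy $0\le x^\star,s^\star\le1$. A central point with $\hat x_i\hat s_i=\mu$ has $\langle\hat x,s^\star\rangle+\langle\hat s,x^\star\rangle=n\mu$. Interior-point methods scale by $P_i=\hat x_i/\sqrt\mu$ [8]. If instead $P_i^2=\hat x_i/\sqrt\mu$, the scaled solution has squared norm

$$\sum_i\frac{\hat s_i(x_i^\star)^2+\hat x_i(s_i^\star)^2}{\sqrt\mu}\le n\sqrt\mu .$$

So $K$ splitting steps from the origin should give an error of order $n\sqrt\mu/K$. This falls below $n\mu$ once $K$ is of order $1/\sqrt\mu$, regardless of $n$.

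The algorithm never computes a central point. The next lemma shows that a sum of earlier iterates is enough.

**Lemma 2:** Let $0\preceq U\preceq RI$ and $0\preceq V\preceq\rho I$. For $P\succ0$, put

$$B(P)=R\langle P^{-2},U\rangle+\rho\langle P^2,V\rangle .$$

(a) We have $\|P^{-1/2}UP^{-1/2}-P^{1/2}VP^{1/2}\|_{\rm F}^2\le B(P)$.

(b) Let $\hat X_1,\dots,\hat X_K\succ0$ and $\hat Y_t=(R\rho/K^2)\hat X_t^{-1}$. Then $P_+=\big(\rho^{-1}\sum_t\hat X_t\big)^{1/2}$ satisfies

$$B(P_+)\le\sum_{t=1}^K\big(\langle\hat Y_t,U\rangle+\langle\hat X_t,V\rangle\big).$$

Part (a) bounds the cost of a restart. Part (b) bounds that cost by the two negative inner products on the right side of Lemma 1.

### B. The algorithm

The method runs in epochs of lengths $1,2,4,\dots$. Within an epoch, the scalings $P_k$ and the barrier parameters $\mu_k$ are fixed, and each clique keeps a state $Z_k$.

*Cone step.* Each clique computes

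$$Q_k=(Z_k^2+4\mu_kI)^{1/2},\qquad\hat X_k=\tfrac12P_k^{1/2}(Q_k+Z_k)P_k^{1/2}. \tag{7}$$

*Master problem.* We find the minimizer $X$ and the multiplier $y$ of

$$\begin{aligned}\min_{X\in\mathbb S^n(\mathcal E,0)}\quad&\langle C,X\rangle+\frac12\sum_k\big\|P_k^{-1/2}\mathcal E_k(X)P_k^{-1/2}-Q_k\big\|_{\rm F}^2\\\text{subject to}\quad&\mathcal A(X)=b .\end{aligned} \tag{8}$$

*Update.* With $X_k=\mathcal E_k(X)$ and $\tilde X_k=P_k^{-1/2}X_kP_k^{-1/2}$, we set

$$Y_k=P_k^{-1/2}(Q_k-\tilde X_k)P_k^{-1/2},\qquad Z_k\leftarrow2\tilde X_k-Q_k. \tag{9}$$

The optimality condition of (8) reads $C-\mathcal A^*(y)=\sum_k\mathcal E_k^*(Y_k)$. Hence every triple $(X,y,\{Y_k\})$ produced in this way is affinely feasible.

> **Algorithm 1** Rescaled splitting for sparse SDPs
>
> **Require:** Problem data, parameters $R_k,\rho_k>0$, and a number of epochs $J\ge1$.
>
> **Initialization:** $P_k=\sqrt{R_k/\rho_k}\,I$.
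>
> **For** $j=0,\dots,J-1$:
> 1. Set $K=2^j$, $\mu_k=R_k\rho_k/K^2$ and $Z_k=0$.
> 2. Perform (7), (8) and (9) for $t=1,\dots,K$. Let $\hat X_{t,k}$ be the matrices obtained in (7).
> 3. Rescale: $P_k\leftarrow\big(\rho_k^{-1}\sum_{t=1}^K\hat X_{t,k}\big)^{1/2}$.
>
> **Return** the weighted average $(\bar X,\bar y,\{\bar Y_k\})$ of all triples, where each triple of epoch $j$ has weight $4^j$.

### C. Computational details

Step (7) takes one eigenvalue decomposition per clique. Problem (8) is a linear system in the original variables $(X,y)$, so no consensus variables are introduced. It is nonsingular by Assumption 1, because every entry of $X$ lies in some clique. Its matrix depends only on the data and the $P_k$. Thus $T=2^J-1$ iterations require only $J$ factorizations.

The matrix has the block structure of an interior-point system for (3), so one factorization may cost more than in unscaled ADMM. Suppose the cliques have size at most $\omega$ and each $A_i$ is supported on one clique. Then elimination along a clique tree costs $\mathcal O(p\omega^6)$ operations per factorization and $\mathcal O(p\omega^4)$ per solve.

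### D. Convergence guarantees

**Theorem 2:** Under Assumption 1, for any $R_k,\rho_k>0$, the output of Algorithm 1 after $T=2^J-1$ iterations is affinely feasible and satisfies

$$\Delta(\bar X,\bar y,\{\bar Y_k\})\le\frac{7M}{(T+1)^2}. \tag{10}$$

If Assumption 2 also holds and $0<\epsilon\le M$, then at most $2\sqrt{7M/\epsilon}$ iterations give

$$|\langle C,\bar X\rangle-p^\star|+|b^{\mathsf T}\bar y-p^\star|\le\epsilon,\qquad\nu_{\rm P}+\nu_{\rm D}\le2\epsilon .$$

When all $\rho_k=\rho$, they also give $G(\bar X)-p^\star\le\epsilon$.

All terms of $\Delta$ are computable. If $\nu_{\rm P}+\nu_{\rm D}$ exceeds twice the bound in (10), then Assumption 2 fails for the chosen parameters, and they can be doubled.

The analysis extends to nonlinear coupling. Let $h(X_1,\dots,X_p)$ be a closed proper convex function of the blocks, and replace (8) by

$$\min_{X_1,\dots,X_p}\ h(X_1,\dots,X_p)+\frac12\sum_k\big\|P_k^{-1/2}X_kP_k^{-1/2}-Q_k\big\|_{\rm F}^2. \tag{11}$$

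**Corollary 1:** For all $U_k$ with $0\preceq U_k\preceq R_kI$, the averaged blocks satisfy

$$h(\bar X_1,\dots,\bar X_p)+\sum_k\rho_k\operatorname{tr}\big((\bar X_k)_-\big)\le h(U_1,\dots,U_p)+\frac{7M}{(T+1)^2}.$$

Two examples show the size of $M$.

*Example 1 (max-cut relaxations).* Let the constraints be $X_{ii}=1$, and put $D=\max_i\sum_j|C_{ij}|$. Then $\mathcal E_k(X^\star)\preceq\omega I$. Complementarity gives $y_i^\star=(CX^\star)_{ii}$, so the dual slack has norm at most $2D$, and $Y_k^\star\preceq2DI$. We may therefore take $M\le8n\omega^2D$. An error of $\epsilon nD$ is reached in $\mathcal O(\omega/\sqrt\epsilon)$ iterations, independently of $n$.

*Example 2 (directed maximum flow).* Consider a graph with $m$ arcs of unit capacity. Use the scalar blocks $f_e$ and $1-f_e$, with $R_k=\rho_k=1$. Let $h$ be minus the flow value on the affine set defined by flow conservation. Then (11) is a Laplacian system. By Corollary 1, the value of $\bar f$ minus its total bound violation is at least the maximum flow value minus $14m/(T+1)^2$. By the max-flow min-cut theorem, $\bar f$ clipped to $[0,1]$ dominates a feasible flow of at least that value.

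So $\mathcal O(m^{1/3})$ Laplacian solves leave a deficit of $\mathcal O(m^{1/3})$ units, to be routed by augmenting paths. This iteration exponent was reached in [15] using nonlinear subproblems, while the Laplacian method of [18] has exponent $3/7$.

The bound (10) is most useful when many cliques carry nonzero primal and dual blocks. If the solution is concentrated on few cliques, the constant in the usual $\mathcal O(1/T)$ bound can be much smaller than $M$. Also, interior-point methods have the better iteration bound once $\epsilon/M$ is well below $1/\sum_k|\mathcal C_k|$.

## V. Optimality of the Rate

Cliques of size one suffice for the lower bounds. Consider

$$p^\star=\min\{c^{\mathsf T}x:\ x\in\mathcal X,\ x\ge0\}, \tag{12}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and some minimizer lies in $[0,1]^n$.

A *projection method* knows $n$ and $c$, and may perform any computation. It learns about $\mathcal X$ only through adaptively chosen queries

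$$(a,w)\in\mathbb R^n\times\mathbb R^n_{>0}\ \longmapsto\ \operatorname*{argmin}_{x\in\mathcal X}\sum_jw_j(x_j-a_j)^2 .$$

A linear cost can be absorbed into $a$. The *error* of an output $x$ is $c^{\mathsf T}x+\|x_-\|_1-p^\star$ if $x\in\mathcal X$, and $+\infty$ otherwise. By Corollary 1, Algorithm 1 with $R_k=\rho_k=1$ is a projection method with error at most $7n/(T+1)^2$.

**Theorem 3:** Let $T\ge2$, and consider projection methods that make $T$ queries.

(a) Suppose the method is deterministic and every query has $w_1=\dots=w_n$. Then there is an instance with affine $\mathcal X$ and $n=4(T+2)^2$ on which its error is at least $n/(32(T+2))$.

(b) For every method, possibly randomized and with arbitrary weights, there is an instance with $n=T^{\mathcal O(1)}$ on which its error is at least $c_0\,n/(T\log T)^2$ with probability at least $1/2$. Here $c_0>0$ is an absolute constant.

Part (a) covers ADMM and its relaxed, restarted and Halpern variants applied to this splitting, with any deterministic rule for a scalar penalty. Both proofs use the chain technique of oracle lower bounds [19], [20]. The additional work in (b) is to control arbitrary weights.

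## VI. Conclusions

Rescaling each clique by the square root of a sum of its iterates improves the worst-case error of splitting for sparse SDPs from $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$. The price is a logarithmic number of factorizations. For convex coupling constraints, the rate is optimal up to a factor $\log^2T$. The hard sets in Theorem 3b are not affine, so a faster method that exploits affine coupling is not excluded. Our results are in exact arithmetic, and we have not tested the method numerically.

## Appendix

### A. Proof of Proposition 1

Put $e_{\rm P}=\langle C,X\rangle-p^\star$ and $e_{\rm D}=p^\star-b^{\mathsf T}y$. Applying (5) to $(X,y^\star,\{Y_k^\star\})$ and to $(X^\star,y,\{Y_k\})$ gives

$$e_{\rm P}=\sum_k\langle\mathcal E_k(X),Y_k^\star\rangle\ge-\tfrac12\nu_{\rm P},\qquad e_{\rm D}=\sum_k\langle\mathcal E_k(X^\star),Y_k\rangle\ge-\tfrac12\nu_{\rm D}.$$

Hence $e_{\rm P}+\nu_{\rm P}\ge\max\{|e_{\rm P}|,\nu_{\rm P}/2\}$, and the same holds on the dual side. The claims follow from $\Delta=(e_{\rm P}+\nu_{\rm P})+(e_{\rm D}+\nu_{\rm D})$ and $G(X)-p^\star\le e_{\rm P}+\nu_{\rm P}$. ∎

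### B. Proof of Lemma 2

(a) The squared norm equals

$$\langle P^{-1}UP^{-1},U\rangle+\langle PVP,V\rangle-2\langle U,V\rangle .$$

Since $P^{-1}UP^{-1}\succeq0$ and $U\preceq RI$, the first term is at most $R\langle P^{-2},U\rangle$. Likewise, the second is at most $\rho\langle P^2,V\rangle$. The third is nonpositive.

(b) Each matrix $\begin{bmatrix}\hat X_t&I\\I&\hat X_t^{-1}\end{bmatrix}$ is PSD. Summing over $t$ and taking a Schur complement yields

$$\sum_t\hat X_t^{-1}\succeq K^2\Big(\sum_t\hat X_t\Big)^{-1}.$$

Therefore $RP_+^{-2}=R\rho\big(\sum_t\hat X_t\big)^{-1}\preceq\sum_t\hat Y_t$. Also $\rho P_+^2=\sum_t\hat X_t$. Take inner products with $U\succeq0$ and $V$, and add. ∎

### C. Proof of Theorem 2 and Corollary 1

Fix test matrices with $0\preceq U_k\preceq R_kI$ and $0\preceq V_k\preceq\rho_kI$. For iteration $t$ of epoch $j$, with blocks $X_k,Y_k$, define

$$\Gamma_{j,t}=\sum_k\big(\langle X_k,Y_k\rangle-\langle Y_k,U_k\rangle-\langle X_k,V_k\rangle\big).$$

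Let $P_{j,k}$ be the scaling at the start of epoch $j$, with $P_{J,k}$ the final one. Put

$$B_j=\sum_k\big(R_k\langle P_{j,k}^{-2},U_k\rangle+\rho_k\langle P_{j,k}^2,V_k\rangle\big)\ge0 .$$

*One iteration.* Fix a clique and drop its index. Apply Lemma 1 with

$$\hat x=\tfrac12(Q+Z),\quad\hat s=\tfrac12(Q-Z),\quad x=\tilde X,\quad s=Q-\tilde X,$$

and with $u=P^{-1/2}UP^{-1/2}$, $v=P^{1/2}VP^{1/2}$. Then $z$ and $z^+$ are the states before and after (9).

The matrices $\hat x$ and $\hat s$ are positive definite, and $\hat x\hat s=\mu I$. Their unscaled versions are $\hat X=P^{1/2}\hat xP^{1/2}$ and $\hat Y=P^{-1/2}\hat sP^{-1/2}=\mu\hat X^{-1}$. Since scaling preserves primal-dual inner products,

$$\begin{aligned}&\langle X,Y\rangle-\langle Y,U\rangle-\langle X,V\rangle+\langle\hat Y,U\rangle+\langle\hat X,V\rangle\\&\qquad=|\mathcal C|\mu+\tfrac14\|z-(u-v)\|_{\rm F}^2-\tfrac14\|z^+-(u-v)\|_{\rm F}^2 .\end{aligned}$$

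*One epoch.* Sum this identity over the cliques and over the $K=2^j$ iterations of epoch $j$. The squared norms telescope. The epoch starts at $z=0$, so by Lemma 2(a) they contribute at most $B_j/4$. By Lemma 2(b), the terms $\langle\hat Y,U\rangle+\langle\hat X,V\rangle$ add up to at least $B_{j+1}$. Finally, $K\sum_k|\mathcal C_k|\mu_k=M/K$. Thus

$$\sum_{t=1}^{2^j}\Gamma_{j,t}+B_{j+1}\le2^{-j}M+\tfrac14B_j. \tag{13}$$

*All epochs.* Multiply (13) by $4^j$ and sum over $j$. The terms $B_j$ telescope, and

$$B_0=\sum_k(\rho_k\operatorname{tr}U_k+R_k\operatorname{tr}V_k)\le2M.$$

Hence

$$\sum_{j=0}^{J-1}4^j\sum_{t=1}^{2^j}\Gamma_{j,t}\le(2^J-1)M+\tfrac14B_0\le\big(2^J-\tfrac12\big)M .$$

The weights sum to $\sum_j8^j=(8^J-1)/7$. So the weighted average $\bar\Gamma$ of the $\Gamma_{j,t}$ satisfies

$$\bar\Gamma\le\frac{7(2^J-\frac12)}{8^J-1}M\le\frac{7M}{4^J}=\frac{7M}{(T+1)^2}. \tag{14}$$

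*Theorem 2.* By (5), applied to every iterate,

$$\bar\Gamma=\langle C,\bar X\rangle-b^{\mathsf T}\bar y-\sum_k\langle\bar Y_k,U_k\rangle-\sum_k\langle\mathcal E_k(\bar X),V_k\rangle .$$

The iterates do not depend on the test matrices. We may therefore take $U_k/R_k$ and $V_k/\rho_k$ to be the projectors onto the negative eigenspaces of $\bar Y_k$ and $\mathcal E_k(\bar X)$. Then $\bar\Gamma=\Delta$, which proves (10). For the remaining claims, take the least $J$ with $4^J\ge7M/\epsilon$ and apply Proposition 1.

*Corollary 1.* The derivation of (14) did not use the form of the master problem. The optimality condition of (11) says that $(Y_k)_k$ is a subgradient of $h$ at $(X_k)_k$. Hence

$$h(X_1,\dots,X_p)-h(U_1,\dots,U_p)-\sum_k\langle X_k,V_k\rangle\le\Gamma_{j,t}.$$

Average these inequalities, use the convexity of $h$ and (14), and choose $V_k$ as above. ∎

### D. Proof of Theorem 3a

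Put $L=T+2$. Split the $n=4L^2$ coordinates into blocks $I_1,\dots,I_L,I'_1,\dots,I'_L$ of size $2L$, and let $I$ and $I'$ be the two unions. We will choose vectors $u_i$ supported on $I_i$ and $v_i$ supported on $I'_i$. Each has entries in $[-1,1]$ and squared norm $L$, and $u_i\perp\mathbf 1$.

Let $c=\frac12\mathbf 1_{I'}$, and define $\mathcal X$ by

$$\langle u_1+v_1,x\rangle=L/2,\qquad\langle u_{i+1}+v_{i+1},x\rangle=\langle u_i-v_i,x\rangle,\quad1\le i<L. \tag{15}$$

The point $\frac12(\mathbf 1_I+\sum_iu_i)$ lies in $\mathcal X\cap[0,1]^n$ and has cost zero. So it is optimal and $p^\star=0$.

Let $a_1,\dots,a_T$ be the query points and $a_{T+1}$ the output. We choose $u_i,v_i$ after seeing $a_1,\dots,a_{i-1}$, and orthogonal to all of them. This imposes at most $L$ linear equations on each block. The section of $[-1,1]^{2L}$ by these equations has a vertex with at least $L$ entries equal to $\pm1$. Scaling that vertex down gives a vector of squared norm $L$, as required.

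The normals of the constraints (15) are mutually orthogonal. The point $a_t$ satisfies every constraint after the first $t+1$. Its Euclidean projection therefore depends only on the $u_i,v_i$ with $i\le t+1$, so all answers are consistent with the final instance.

Suppose the output $x$ lies in $\mathcal X$. It is orthogonal to $u_L$ and $v_L$, so summing (15) gives $\sum_i\langle v_i,x\rangle=L/4$. Hence $\sum_{j\in I'}|x_j|\ge L/4$, and

$$c^{\mathsf T}x+\|x_-\|_1\ge\frac12\sum_{j\in I'}|x_j|\ge\frac L8=\frac n{32L}.\qquad∎$$

### E. Proof of Theorem 3b

*The instance.* Let $\ell=\lceil4\log_2T\rceil+24$ and $L=\ell T+1$, so that $2^\ell\ge1500L^2$. Let $q=C_0L^7$ for a large absolute integer $C_0$. Put $n=20L^2q$ and $c=0$.

Choose disjoint *groups* $F_1,H_1,\dots,F_L,H_L\subseteq\{1,\dots,n\}$ of size $q$ uniformly at random. Write $x(S)$ for the mean of $x$ over a set $S$, with the convention $x(F_0)=1$. For $0\le r\le L$, let $\mathcal X_r$ consist of the points that satisfy

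$$\|x\|_2^2\le Lq,\qquad\sum_jx_j\le Lq, \tag{16}$$

$$x(F_i)\ge x(F_{i-1})+x(H_i)-\frac1{2L},\qquad1\le i\le r. \tag{17}$$

The instance is $\mathcal X=\mathcal X_L$. It contains the indicator vector of $\bigcup_iF_i$, so $p^\star=0$. Multiplying this vector by $1-\frac1{4L}$ makes all the inequalities strict.

We record one consequence of (16). If $S$ is the complement of a union of groups, then $|S|\ge n/2$, and the Cauchy–Schwarz inequality gives $\sum_{j\in S}x_j\le(1+\sqrt2)Lq$. Thus

$$-1\le x(S)\le\frac1{4L},\qquad\frac1{|S|}\sum_{j\in S}x_j^2\le1. \tag{18}$$

*A query advances at most $\ell$ stages.* Fix a query $(a,w)$ and an index $r$ with $\ell\le r<L$. Call a group *fresh* if its index exceeds $r-\ell$. Let $\Omega$ be the complement of the groups that are not fresh. Put

$$\Lambda=1000L^2,\qquad\eta=\frac1{2\cdot10^6L^3},\qquad e=2\Lambda\eta+\frac L\Lambda=\frac1{500L}.$$

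Associate with coordinate $j$ the point $(w_j,w_ja_j)\in\mathbb R^2$. Call the query *balanced* if every open half-plane contains the same fraction of each fresh group as of $\Omega$, up to an additive error $\eta$.

**Claim:** If the query is balanced, its projection $x$ onto $\mathcal X_r$ lies in $\mathcal X_L$.

*Proof.* By the KKT conditions, there are multipliers $\gamma,\kappa\ge0$ for (16) and $\lambda_i\ge0$ for (17) with the following property. Set $\lambda_i=0$ for $i>r$, and for $f\in\mathbb R$ define

$$x^f_j=\frac{w_ja_j-\kappa+f}{w_j+\gamma}.$$

Then $x$ agrees with $x^{\lambda_i-\lambda_{i+1}}$ on $F_i$, with $x^{-\lambda_i}$ on $H_i$, and with $x^0$ outside the groups.

Let $g(f)$ be the mean over $\Omega$ of $x^f$ clipped to $[-\Lambda,\Lambda]$. The function $g$ is nondecreasing. Put $\pi=g(0)$. The sets $\{j:x^f_j>\theta\}$ and $\{j:x^f_j<\theta\}$ are cut out by open half-planes. Integrating over $\theta$, we see that the clipped mean of $x^f$ over any fresh group is within $2\Lambda\eta$ of $g(f)$.

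By (16), the mean square of $x$ on a group is at most $L$. So whenever $x=x^f$ on a fresh group $S$,

$$|x(S)-g(f)|\le e,\qquad\frac{|\{j\in\Omega:|x_j^f|>\Lambda/3\}|}{|\Omega|}\le\frac{9L}{\Lambda^2}+2\eta. \tag{19}$$

Next, let $\Omega'$ be the complement of all groups of index at most $r$. It arises from $\Omega$ by removing fresh groups of total size at most $|\Omega'|$. Hence the clipped mean of $x^0$ over $\Omega'$ is within $2\Lambda\eta$ of $\pi$. Since $x=x^0$ on $\Omega'$, (18) gives $|\pi-x(\Omega')|\le e$, and so

$$-2\le\pi\le\frac1{4L}+e. \tag{20}$$

Now let $r-\ell<i\le r$. We have $x^{\lambda_i}+x^{-\lambda_i}=2x^0$. Clipping preserves this identity at every coordinate where $|x^0_j|$ and $|x^{-\lambda_i}_j|$ are at most $\Lambda/3$. Elsewhere the two clipped sides differ by at most $4\Lambda$. Applying (19) to $F_L$, where $f=0$, and to $H_i$ gives

$$g(\lambda_i)+g(-\lambda_i)\le2\pi+8\Lambda\Big(\frac{9L}{\Lambda^2}+2\eta\Big)\le2\pi+72e .$$

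Since $g(\lambda_i-\lambda_{i+1})\le g(\lambda_i)$, another use of (19) yields

$$x(F_i)+x(H_i)\le2\pi+74e. \tag{21}$$

Put $d_i=x(F_i)-\pi$. If $\lambda_i=0$, then $d_i\le e$ by (19) and the monotonicity of $g$. If $\lambda_i>0$, then (17) is an equality. Combining it with (21) and (20) gives

$$2d_i\le d_{i-1}+\pi+74e-\frac1{2L}\le d_{i-1}.$$

Moreover, $d_{r-\ell}\le\sqrt L+2\le3L$. It follows that $d_r\le\max\{e,3L2^{-\ell}\}=e$.

For $i>r$, we now have $x(F_{i-1})\le\pi+e$, $x(H_i)\le\pi+e$ and $x(F_i)\ge\pi-e$. By (20), $\pi+3e\le\frac1{2L}$. So (17) holds for every $i>r$, which proves the claim.

*Conclusion.* Fix the random choices of the method. Consider a modified run in which query $t$ is answered by projection onto $\mathcal X_{t\ell}$. In this run, query $t$ depends only on the groups of index at most $(t-1)\ell$. Given those groups, each fresh group for $r=t\ell$ is a uniform $q$-subset of $\Omega$.

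By Hoeffding's inequality for sampling without replacement [21], the fraction of such a group lying in a fixed set deviates from its expectation by more than $\eta$ with probability at most $2\exp(-2\eta^2q)$. Half-planes cut out at most $n^2$ subsets of $n$ points. So all $T$ queries are balanced, except with probability at most $4TLn^2\exp(-2\eta^2q)$. When they are balanced, the claim shows that the modified run coincides with the true run.

The output $x$ of the modified run depends only on the groups of index less than $L$. If it violates (16), its error is infinite. Otherwise, by (18), the conditional mean of $x(F_L)$ is at most $1/8$ and its conditional variance is at most $1/q$. Thus $x(F_L)\le1/4$, except with probability at most $64/q$. For large $C_0$, the two exceptional probabilities sum to at most $1/2$.

Outside these events, suppose $x\in\mathcal X_L$. Summing (17) gives

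$$\sum_{i=1}^Lx(H_i)\le x(F_L)-\frac12\le-\frac14 .$$

Therefore $\|x_-\|_1\ge q/4=n/(80L^2)$. This bound holds with probability at least $1/2$ over the groups and the random choices of the method, so it holds with that probability for some fixed choice of the groups. Since $L=\mathcal O(T\log T)$, the theorem follows. ∎
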